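# Model Selection Without Sparsity: Graphs Masked by Randomly Signed Noise, for Multivariate Gaussian or Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graphical models whose parameter matrix is a sum of two parts. One is arbitrary, with rows bounded in $\ell_1$ norm. The other is a possibly dense mask, with unknown magnitudes, independent random signs, and rows bounded only in $\ell_2$ norm. For $n$ samples of $p$ Gaussian variables with bounded variances and bounded diagonal precisions, we give a polynomial-time algorithm that estimates all off-diagonal entries of the inverse covariance with error $O(\log p/\sqrt n)$ when $\log^2p\lesssim n\le p$. We prove that this rate is minimax optimal for $\log^2p\lesssim n\le p^{1/8}$. If only an entrywise approximation of the covariance is available, then accuracy of order $1/\log p$ is necessary and sufficient for a small fixed error. For binary data at any fixed temperature, all couplings between variables of bounded mean conditional precision can be estimated to a small fixed error from order $\log^2p$ samples, which is again optimal. That estimator is not known to be efficient, but a polynomial-time variant needs only polylogarithmically many samples.

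## 1. Introduction

Sparsity is the usual reason why a graphical model can be learned from far fewer samples than variables. Yet a network of genes or of voters is unlikely to be sparse. More plausibly, a few strong interactions lie on top of very many weak ones, whose combined effect on each variable is as large as that of the strong ones. This paper determines how many samples are needed to find the strong interactions when the weak ones have random signs.

The question comes from an experiment of Banerjee, El Ghaoui and d'Aspremont (2008). They added uniform noise to the entries of a sparse inverse covariance matrix, inverted the sum, and passed it to their $\ell_1$-penalized likelihood estimator. The sparse pattern reappeared. That experiment used the exact covariance of fifty variables, and left open what can be done from a small sample.

The theory developed since does not cover such a mask. The guarantees of Meinshausen and Bühlmann (2006), Ravikumar et al. (2011), Cai et al. (2011) and Ren et al. (2015) require exactly or approximately sparse rows. A mask with entries of size $p^{-1/2}$ has rows of $\ell_1$ norm $\sqrt p$, and these guarantees then call for at least order $p$ samples. Such a mask also has full rank, unlike the perturbations of Chandrasekaran et al. (2012). Some assumption is needed: by the lower bound of Ren et al., an entry of a well-conditioned inverse covariance with worst-case signs cannot be estimated consistently from $p^{a}$ samples, for any $a<1/2$.

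In regression, sums of sparse and dense coefficient vectors were studied by Chernozhukov et al. (2017) and Ćevid et al. (2020). Zhu and Bradic (2018) test a single coefficient of a dense model when the dependence among the covariates is sparse. In a masked graphical model every nodewise regression is dense, and its design depends on its coefficients. For binary data, the sample bounds of Vuffray et al. (2016) and Klivans and Meka (2017) grow exponentially with the $\ell_1$ norm of a row. Gaitonde and Mossel (2023) and Chandrasekaran and Klivans (2024) avoid this for random couplings, but use polynomially many samples when the couplings are dense.

We show that a randomly signed mask costs one factor of $\log p$. Suppose that the rows of the mask are bounded in $\ell_2$ norm, the rows of the remaining part are bounded in $\ell_1$ norm, and the variances and mean conditional precisions are bounded. Then the number of samples needed to estimate every interaction to a small fixed error has order $\log^2p$, for both Gaussian and binary data. No further condition on degrees, incoherence or eigenvalues is required. In the Gaussian case we also obtain the optimal dependence on the error, in polynomial time. In the binary case we do not obtain that dependence, and our polynomial-time estimator needs a higher power of $\log p$. We make no claim about the penalized likelihood estimator itself.

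Section 2 sets up the model and states the lower bound on the sample size. Section 3 gives the algorithm that attains it for Gaussian data. Section 4 treats the case in which only approximate second moments are known, and Section 5 treats binary variables. Proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Problem setup.

Let $J$ and $\sigma$ be symmetric $p\times p$ matrices, $p\ge3$, where $\sigma$ has nonnegative entries and zero diagonal. Let $\xi_{ij}=\xi_{ji}$, for $i<j$, be independent uniform signs. A *masked model* has the parameter matrix
$$
\Theta_{ij}=J_{ij}+\sigma_{ij}\xi_{ij},\qquad\text{where}\qquad \sum_{j\ne i}|J_{ij}|\le\gamma,\qquad \sum_j\sigma_{ij}^2\le\beta^2\quad\text{for all } i. \tag{1}
$$
Both $J$ and $\sigma$ are unknown, and both are fixed before the signs are drawn. Any mask with independent symmetric entries takes this form once we condition on the magnitudes. If $J$ is diagonal, (1) is a random signing of an arbitrary matrix with rows bounded in $\ell_2$ norm.

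The signs are drawn once, and we then observe $n$ independent samples of a vector $X$. For Gaussian data, $X\sim\mathcal N(0,\Sigma)$ with $\Sigma=\Theta^{-1}$, which requires $\Theta\succ0$. For binary data, $X\in\{-1,1\}^p$ has the law
$$
P(x)\propto\exp\Big\{\sum_ih_ix_i+\sum_{i<j}\Theta_{ij}x_ix_j\Big\}, \tag{2}
$$
where the fixed fields $h_i$ satisfy $|h_i|+\sum_{j\ne i}|J_{ij}|\le\gamma$.

The *mean conditional precision* of variable $i$ is
$$
\kappa_i:=\mathbb E\big[1/\operatorname{Var}(X_i\mid X_j,\ j\ne i)\big],
$$
computed for the given $\Theta$. In the Gaussian case $\kappa_i=\Theta_{ii}$. Fix $\kappa\ge1$. For $u\ne v$, let $\mathcal R_{uv}$ be the event that the distribution exists, all variances are at most one, and $\kappa_u,\kappa_v\le\kappa$. This event depends only on the signs. For example, it holds for every pair of Gaussian variables if $\Theta\succeq I$ and $\max_i\Theta_{ii}\le\kappa$.

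Our upper bounds concern one pair $(u,v)$ and a level $\alpha\in(0,1/2]$. Taking $\alpha=p^{-3}$ makes them hold for all pairs at once with probability at least $1-1/p$. Probabilities refer to both the signs and the samples. The letters $c$ and $C$ denote positive absolute constants. We write $\|A\|_\infty$ for the largest absolute entry of $A$, $A_{\backslash u\backslash u}$ for $A$ without row and column $u$, and $A_u$ for column $u$ without its diagonal entry.

### 2.2 A lower bound on the error.

For bounded-degree, well-conditioned Gaussian models, the entrywise error is of order $\sqrt{\log p/n}$ (Ren et al., 2015). A mask makes that rate unattainable.

**Theorem 1.** *Let $p\ge C$ and $n\le p^{1/8}$, and let the data be Gaussian or binary. There is a number*
$$
\delta\ge c\min\Big\{1,\frac{\log p}{\sqrt n}\Big\}
$$
*such that, for every estimator $\hat\Theta$, some masked model with $\gamma=\beta=1$ has the following properties.*

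1. *All the events $\mathcal R_{uv}$ hold with $\kappa=2$, whatever the signs.*
2. *The off-diagonal entries of $J$ lie in $\{0,\pm\delta\}$, and $\|\sigma\|_\infty\le C\delta/\sqrt{\log p}$.*
3. *With probability at least $0.9$, $\max_{u<v}|\hat\Theta_{uv}-\Theta_{uv}|\ge\delta/2$.*

*Likewise, every estimator of the graph of $J$ is wrong with probability at least $0.9$ on some such model satisfying 1 and 2.*

The reason is that two nodes can share about $n/\log p$ neighbors through edges too weak to detect. Among polynomially many such pairs, some have signs that agree unusually often, and their shared neighbors imitate a direct edge.

### 2.3 Choice of threshold.

Suppose that the nonzero off-diagonal entries of $J$ have magnitude at least $\delta$, and that $\|\sigma\|_\infty\le\delta/4$. Any estimate with entrywise error below $\delta/4$, thresholded at $\delta/2$, gives exactly the graph of $J$. We therefore state our upper bounds in terms of entrywise error.

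## 3. An Optimal Algorithm for Gaussian Data

### 3.1 Algorithm description.

Fix $u\ne v$. Let $x\in\mathbb R^n$ be column $u$ of the data matrix, and let $Y$ consist of the other columns. Choose an orthonormal basis $o_1,\dots,o_{n-1}$ of $x^\perp$ as a function of $x$, and set
$$
\hat c:=-\frac{Y^\top x}{\|x\|_2^2},\qquad R_t:=Y^\top o_t,\qquad T:=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad \eta:=\sqrt{\frac{\log(p/\alpha)}{\kappa T}}.
$$
Let $e_v$ be the coordinate vector of variable $v$, and put $\operatorname{sign}(0)=0$.

**Initialize:** $D_0:=0\in\mathbb R^{p-1}$.

**For** $t=1,\dots,T$:

1. Let $q_t:=\sinh(\eta D_{t-1})$, entry by entry.
2. Let $D_t:=D_{t-1}+e_v-\sqrt{\pi\kappa/2}\,\operatorname{sign}(q_t^\top R_t)\,R_t$.
3. Let $\hat s_t^2:=\frac1T\sum_{i=T+1}^{2T}(q_t^\top R_i)^2$.

**Output:** $\hat\Theta_{uv}:=\hat z^\top\hat c$, where $\hat z:=\frac{\sqrt\kappa}{T}\sum_{t:\,q_t\ne0}q_t/\hat s_t$.

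For $n\le p$, the cost is $O(n^2p)$ operations per pair. The algorithm does not use $\gamma$, $\beta$ or $\sigma$.

### 3.2 Error bound.

**Theorem 2.** *Consider a masked Gaussian model, and let $C\log(p/\alpha)\le n\le p$. The probability that $\mathcal R_{uv}$ holds and*
$$
|\hat\Theta_{uv}-\Theta_{uv}|>C\sqrt\kappa\,\Big(\sqrt\kappa+\gamma+\beta\sqrt{\log(1/\alpha)}\Big)\sqrt{\frac{\log(p/\alpha)}n}
$$
*is at most $\alpha$.*

With $\alpha=p^{-3}$ and fixed $\gamma,\beta,\kappa$, the error is $O(\log p/\sqrt n)$. By Theorem 1, this is the minimax rate for $\log^2p\lesssim n\le p^{1/8}$ whenever $\gamma,\beta\ge1$ and $\kappa\ge2$. In that range, the graph of Section 2.3 can be selected from order $\delta^{-2}\log^2p$ samples, and in general from no fewer.

### 3.3 Interpretation as inversion of a conditional covariance.

Put $\theta:=\Theta_u$ and $G:=(\Theta_{\backslash u\backslash u})^{-1}$. Given $X_u$, the other variables have mean $-G\theta X_u$ and covariance $G$. So $\hat c$ estimates $G\theta$, while the residuals $R_t$ are samples from $\mathcal N(0,G)$ and carry no information about the signs in row $u$. For any vector $z$,
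$$
\Theta_{uv}-z^\top G\theta=(e_v-Gz)^\top\theta. \tag{3}
$$
If $z$ is computed from the residuals alone, the signs cause cancellation on the right of (3). The mask then enters through its $\ell_2$ norm instead of its $\ell_1$ norm.

It remains to make $\|e_v-Gz\|_\infty$ of order $\tau=\sqrt{\log p/n}$. Debiased estimators (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) impose such a constraint with the empirical covariance. Here we need it for the population matrix $G$. The usual entrywise bound does not transfer the constraint, because $\|z\|_1$ may be as large as $1/\tau$. The loop avoids this by correcting its accumulated error with a fresh residual at each step. It is an instance of the approachability strategy of Blackwell (1956), with an exponential potential as in online calibration (Gupta et al., 2022).

## 4. A Lasso Method for Approximate Second Moments

Banerjee et al. (2008) interpret their estimator as a guard against entrywise perturbations of the second moment matrix. In this section we take that as the only information available. We are given a matrix $S\succeq0$ with $\|S-\Sigma\|_\infty\le\lambda$, which may be chosen by an adversary who sees the signs. Here $\Sigma=\Theta^{-1}$, and $\mathcal R_{uv}$ has its Gaussian meaning.

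### 4.1 Algorithm and error estimate.

Set $r:=1+\gamma+\beta\sqrt{2\log(2/\alpha)}$ and $\mu:=\kappa^{9/8}\lambda^{1/4}r^{-1/2}$. Define
$$
\hat G:=S_{\backslash u\backslash u}-S_uS_u^\top/S_{uu},\qquad \hat c:=-S_u/S_{uu}.
$$
Solve the convex problem
$$
\hat z\in\arg\min\Big\{\tfrac12z^\top\hat Gz-z_v+\mu\|z\|_1:\ \|z\|_1\le\kappa/\mu\Big\}, \tag{4}
$$
and output $\hat\Theta_{uv}:=\hat z^\top\hat c$. The objective in (4) is the columnwise Lasso of Liu and Luo (2015), applied to a conditional covariance.

**Theorem 3.** *Let $0<\lambda\le1/(2\kappa)$. Outside a set of signs of probability at most $\alpha$, the event $\mathcal R_{uv}$ implies that*
$$
|\hat\Theta_{uv}-\Theta_{uv}|\le11\,\kappa^{9/8}(r^2\lambda)^{1/4}
$$
*for every $S\succeq0$ with $\|S-\Sigma\|_\infty\le\lambda$.*

For fixed $\gamma,\beta,\kappa$, the error over all pairs is $O((\lambda\log p)^{1/4})$. Gaussianity plays no role. For any centered distribution with covariance $\Sigma$ and uniformly sub-Gaussian coordinates, the second moment matrix has $\lambda=O(\sqrt{\log p/n})$ with high probability. Hence order $\log^3p$ samples suffice for a fixed error.

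### 4.2 The required accuracy.

The scale $1/\log p$ cannot be improved.

**Theorem 4.** *Let $p\ge C$. For every estimator $\hat\Theta(S)$ there are a masked model with $\gamma=\beta=1$, in which all the events $\mathcal R_{uv}$ always hold with $\kappa=2$, and a sign-dependent matrix $S\succ0$ with $\|S-\Sigma\|_\infty\le1/\log p$, such that*
$$
\max_{u<v}|\hat\Theta_{uv}(S)-\Theta_{uv}|\ge1/256
$$
*with probability at least $0.9$.*

An argument that uses only the bound $\|S-\Sigma\|_\infty\lesssim\sqrt{\log p/n}$ therefore cannot go below $\log^3p$ samples. Theorem 2 does better by using the samples themselves.

## 5. Binary Variables: Estimation at Any Temperature

For binary data, conditioning on $X_u$ does not produce residuals whose law is free of row $u$, so a different argument is needed. We allow any fixed $\gamma$ and $\beta$, and assume no decay of correlations. The condition $\kappa_i\le\kappa$ excludes variables that are nearly determined by the others. The next lemma shows that, for a large constant $\kappa$, only a small expected fraction of the variables is excluded.

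**Lemma 5.** *In a masked binary model, $\mathbb P(\kappa_i>\kappa)\le e^{3\gamma+9\beta^2/2}/\kappa$ for every $i$.*

### 5.1 Problem formulation.

Fix $u\ne v$. Write a sample as $(a,b,y)$, where $a=X_u$, $b=X_v$, and $y$ holds the other coordinates. Given a loss $\ell_m$ and a class $\mathcal H_m$ of functions of $y$, let
$$
\hat\Psi_m(t):=\min_{f,g\in\mathcal H_m}\ \frac1n\sum_{i=1}^n\ell_m\big(-t\,a_ib_i-a_if(y_i)-b_ig(y_i)\big). \tag{5}
$$
Let $\hat t_m$ minimize $\hat\Psi_m$ over $|t|\le\gamma+\beta$. Our estimate $\hat\Theta_{uv}$ is a median of $\hat t_1,\dots,\hat t_M$.

With the exponential loss and linear $f,g$, problem (5) is a two-node version of interaction screening (Vuffray et al., 2016). Our classes are in general far too small to contain the true local fields. The proof shows that the misfit, although not small, leaves the estimate of $t$ nearly unbiased.

### 5.2 Choice of classes and losses.

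For a target error $\epsilon\in(0,1]$, set
$$
\eta:=\frac{\epsilon^2e^{-\beta^2}}{960},\qquad M:=\Big\lceil\frac{5e^{\beta^2}}\eta\Big\rceil,\qquad K:=64\kappa^2e^{8(\gamma+\beta)+4\beta^2},\qquad L:=2+\log\frac K\eta,
$$
$$
r:=\gamma+C_0\beta\Big(\beta+\sqrt{\log(1/(\epsilon\alpha))}\Big),
$$
where $C_0$ is a sufficiently large absolute constant. Let $\mathcal B_R$ be the set of affine functions of $y$ whose coefficients, including the intercept, have $\ell_1$ norm at most $R$. Let $\operatorname{clip}$ denote projection onto $[-L,L]$. We consider two choices for $m=0,\dots,M+1$.

**Scheme A.** Take $\ell_m=\exp$, $\mathcal H_0=\{0\}$, and
$$
\mathcal H_{m+1}:=\operatorname{conv}\{\operatorname{clip}(f+w):\ f\in\mathcal H_m,\ w\in\mathcal B_r\}.
$$

**Scheme B.** Take $\mathcal H_m=\mathcal B_{mr}$ and $\ell_m=\ell^{(D_m)}$, where $D_m:=8^{M+1-m}L$ and
$$
\ell^{(D)}(z):=\begin{cases}e^z,&z\le D,\\(ez/D)^D,&z>D.\end{cases}
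$$

**Theorem 6.** *Consider a masked binary model. The probability that $\mathcal R_{uv}$ holds and $|\hat\Theta_{uv}-\Theta_{uv}|>\epsilon$ is at most $\alpha$ in each of the following cases.*

*(a) Scheme A is used, and*
$$
n\ge\big(2\kappa e^{\gamma+\beta^2}/\epsilon\big)^C\,\log(2/\alpha)\,\log p.
$$

*(b) Scheme B is used, and $n\ge C'(\log(2/\alpha))^{C'}\log p$, where $C'$ depends only on $\gamma,\beta,\kappa,\epsilon$. For fixed values of these four parameters, an estimate with this guarantee can be computed in time polynomial in $n$ and $p$.*

Take $\alpha=p^{-3}$. Scheme A then estimates all couplings among the variables with $\kappa_i\le\kappa$ from $O(\log^2p)$ samples. By Theorem 1, this order is optimal for small fixed $\epsilon$ when $\gamma,\beta\ge1$ and $\kappa\ge2$. Scheme B does the same in polynomial time from polylogarithmically many samples, although its exponent grows rapidly with $\beta$ and $1/\epsilon$. We do not know whether $\log^2p$ samples suffice in polynomial time, or whether the rate $\log p/\sqrt n$ is attainable for binary data.

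## Appendix A. Proof of error bounds for inverse covariance matrices

### A.1 Preliminaries

Let $G$ and $\theta$ be as in Section 3.3, and write $\|q\|_G^2=q^\top Gq$. Condition on the signs outside row $u$, which determine $G$. We may assume that $\mathcal R_{uv}$ holds for some choice of the remaining signs, since otherwise there is nothing to prove. Then $G\succ0$, $G_{kk}\le1$ for all $k$, and $(G^{-1})_{vv}\le\kappa$. By the Cauchy–Schwarz inequality,
$$
|q_v|\le\sqrt\kappa\,\|q\|_G\quad\text{for every } q. \tag{6}
$$
On $\mathcal R_{uv}$, the Schur complement identity $\Theta_{uu}=\|\theta\|_G^2+1/\Sigma_{uu}$ gives
$$
\|\theta\|_G\le\sqrt\kappa,\qquad\Sigma_{uu}\ge1/\kappa. \tag{7}
$$
Finally, let $\Delta$ be a vector independent of the signs in row $u$. By (1) and Hoeffding's inequality, with probability at least $1-\alpha'$,
$$
|\Delta^\top\theta|\le\|\Delta\|_\infty\Big(\gamma+\beta\sqrt{2\log(2/\alpha')}\Big). \tag{8}
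$$

### A.2 Gaussian samples.

**Proof of Theorem 2:**

Put $\tau=\sqrt{\log(p/\alpha)/n}$. We use six probability bounds below, and choose the constants so that each fails with probability at most $\alpha/6$.

When $\Theta\succ0$, we have $Y=-x\theta^\top G+E$, where the rows of $E$ are independent $\mathcal N(0,G)$ vectors, independent of $x$. Hence
$$
R_t=E^\top o_t,\qquad \hat c=G\theta-R_0/\|x\|_2,\qquad\text{where } R_0:=E^\top x/\|x\|_2.
$$
Given $x$ and the signs, $R_0,\dots,R_{n-1}$ are independent $\mathcal N(0,G)$ vectors. We may therefore generate these vectors first, independently of the signs in row $u$, and draw $x$ afterwards when $\Theta\succ0$.

Let $g_t=D_t-D_{t-1}$, and let $\mathbb E_t$ be expectation given $R_1,\dots,R_{t-1}$. Put $z_t=\sqrt\kappa\,q_t/\|q_t\|_G$, with $z_t=0$ if $q_t=0$. For $R\sim\mathcal N(0,G)$ and $q\ne0$, we have $\mathbb E[\operatorname{sign}(q^\top R)R]=\sqrt{2/\pi}\,Gq/\|q\|_G$. Together with (6), this gives
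$$
\mathbb E_tg_t=e_v-Gz_t,\qquad q_t^\top\mathbb E_tg_t=q_{t,v}-\sqrt\kappa\,\|q_t\|_G\le0. \tag{9}
$$
Each coordinate satisfies $|g_{t,k}|\le1+\sqrt{\pi\kappa/2}\,|R_{t,k}|$, and $\eta\sqrt\kappa\le1$. Hence $\mathbb E_t[g_{t,k}^2e^{\eta|g_{t,k}|}]\le C\kappa$.

Let $W_t=\sum_k\cosh(\eta D_{t,k})$. Apply the inequality
$$
\cosh(y+h)\le\cosh y+h\sinh y+h^2e^{|h|}\cosh y
$$
to each coordinate. By (9), the linear terms have a nonpositive total conditional mean. So $\mathbb E_tW_t\le(1+C\eta^2\kappa)W_{t-1}$, and $\mathbb EW_T\le p\,(p/\alpha)^C$. Markov's inequality gives our first bound,
$$
\|D_T\|_\infty\le C\sqrt{\kappa T\log(p/\alpha)}.
$$
Each coordinate of $\sum_t(g_t-\mathbb E_tg_t)$ is a martingale whose increments are conditionally sub-Gaussian with variance proxy $C\kappa$. A union bound over coordinates shows that this sum obeys the same estimate, which is our second bound. With $\bar z=T^{-1}\sum_tz_t$, it follows from (9) that
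$$
\|e_v-G\bar z\|_\infty\le C\sqrt\kappa\,\tau.
$$
The vector $\bar z$ is independent of the signs in row $u$. Our third bound is (8), which with (3) yields
$$
|\Theta_{uv}-\bar z^\top G\theta|\le C\sqrt\kappa\,\tau\Big(\gamma+\beta\sqrt{\log(1/\alpha)}\Big). \tag{10}
$$

Given $R_1,\dots,R_T$, each ratio $\hat s_t^2/\|q_t\|_G^2$ with $q_t\ne0$ has the law $\chi^2_T/T$. Since $T\le p$, our fourth bound is that all these ratios lie within $C\tau\le1/2$ of one. Then $\|\hat z-\bar z\|_G\le C\sqrt\kappa\,\tau$ and $\|\hat z\|_G\le2\sqrt\kappa$.

Since $R_0$ is independent of $\hat z$, our fifth bound is $|\hat z^\top R_0|\le C\sqrt{\kappa\log(1/\alpha)}$. The sixth is $\|x\|_2^2\ge n\Sigma_{uu}/2$. On $\mathcal R_{uv}$, (7) now gives
$$
|\hat z^\top\hat c-\bar z^\top G\theta|\le\|\hat z-\bar z\|_G\|\theta\|_G+\frac{|\hat z^\top R_0|}{\|x\|_2}\le C\kappa\tau.
$$
Adding (10) completes the proof. ∎

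### A.3 Approximate second moments.

**Proof of Theorem 3:**

Let $z^\circ$ minimize $F(z)=\frac12\|z\|_G^2-z_v+\mu\|z\|_1$ over all $z$. It depends only on $G$, and the optimality condition gives $\|e_v-Gz^\circ\|_\infty\le\mu$. By (3) and (8), with probability at least $1-\alpha$,
$$
|\Theta_{uv}-(z^\circ)^\top G\theta|\le\mu r. \tag{11}
$$
The rest of the proof is deterministic on $\mathcal R_{uv}$. From $F(z^\circ)\le0$ and (6) we get $\mu\|z^\circ\|_1\le\kappa/2$, so $z^\circ$ is feasible in (4).

Put $c^\circ=G\theta=-\Sigma_u/\Sigma_{uu}$. By (7), $\|c^\circ\|_\infty\le\sqrt\kappa$ and $S_{uu}\ge1/(2\kappa)$. Therefore
$$
|\hat c_k-c^\circ_k|=\frac{|(S_{ku}-\Sigma_{ku})+c^\circ_k(S_{uu}-\Sigma_{uu})|}{S_{uu}}\le4\kappa^{3/2}\lambda.
$$
We also have $G_{kl}=\Sigma_{kl}+c^\circ_k\Sigma_{ul}$, $\hat G_{kl}=S_{kl}+\hat c_kS_{ul}$ and $|S_{ul}|\le3/2$. Hence $\|\hat G-G\|_\infty\le\lambda':=8\kappa^{3/2}\lambda$.

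On the feasible set of (4), the objective differs from $F$ by at most $\lambda'\kappa^2/(2\mu^2)$. Since $F$ is strongly convex in the norm $\|\cdot\|_G$,
$$
\tfrac12\|\hat z-z^\circ\|_G^2\le F(\hat z)-F(z^\circ)\le\lambda'\kappa^2/\mu^2.
$$
Using (7) and $\lambda\le1/(2\kappa)$, we obtain
$$
|\hat z^\top\hat c-(z^\circ)^\top G\theta|\le\|\hat z-z^\circ\|_G\|\theta\|_G+\|\hat z\|_1\lambda'\le10\,\kappa^{9/4}\sqrt\lambda/\mu.
$$
Add (11) and substitute the value of $\mu$. ∎

## Appendix B. Proof of bounds for binary data

### B.1 Preliminaries

As in Chandrasekaran and Klivans (2024), we compare the model with the one obtained by deleting nodes. The smaller model does not depend on the deleted rows.

**Proof of Lemma 5:**

Let $F=h_i+\sum_{j\ne i}\Theta_{ij}X_j$, and let $\nu_i$ be the model with node $i$ deleted. The conditional variance of $X_i$ is $1/\cosh^2F$, so
$$
\kappa_i=\frac{\mathbb E_{\nu_i}\cosh^3F}{\mathbb E_{\nu_i}\cosh F}\le\mathbb E_{\nu_i}\cosh3F.
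$$
The average of the right side over the signs in row $i$ is at most $e^{3\gamma+9\beta^2/2}$. Apply Markov's inequality. ∎

Now fix $u\ne v$, and condition on all signs except $\xi=(\xi_{uk},\xi_{vk})_{k\ne u,v}$. This fixes $\theta:=\Theta_{uv}$, with $|\theta|\le\gamma+\beta$. It also fixes the model $\nu$ for $y$ obtained by deleting $u$ and $v$. For a sign vector $\zeta$ of the same shape as $\xi$, put
$$
f_\zeta(y)=\sum_{k\ne u,v}\sigma_{uk}\zeta_{uk}y_k,\qquad g_\zeta(y)=\sum_{k\ne u,v}\sigma_{vk}\zeta_{vk}y_k.
$$
Let $Q$ be the law under which $y\sim\nu$ and $a,b$ are independent uniform signs. The law (2) is then
$$
dP=Z^{-1}e^H\,dQ,\qquad H=\theta ab+af^*(y)+bg^*(y),
$$
where $f^*-f_\xi$ and $g^*-g_\xi$ belong to $\mathcal B_\gamma$.

Put $A=|\theta|+|f^*|+|g^*|$, so that $|H|\le A$. We claim that, on $\mathcal R_{uv}$,
$$
Z\le K,\qquad\mathbb E_\nu e^{2A}\le K. \tag{12}
$$
Indeed, $\kappa_u=\mathbb E_P\cosh^2(f^*+\theta b)$ gives $\mathbb E_Pe^{2|f^*|}\le4\kappa e^{2|\theta|}$, and likewise for $g^*$. By the Cauchy–Schwarz inequality, $\mathbb E_Pe^A\le4\kappa e^{3|\theta|}$. Since $1/Z=\mathbb E_Pe^{-H}\ge1/\mathbb E_Pe^A$, we get $Z\le4\kappa e^{3|\theta|}$. Choosing $a,b$ to match the signs of $f^*,g^*$ shows that $P(y)\ge\nu(y)e^{A-2|\theta|}/(4Z)$. Hence $\mathbb E_\nu e^{2A}\le4Ze^{2|\theta|}\mathbb E_Pe^A\le64\kappa^2e^{8|\theta|}$, which proves (12).

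In both schemes, the classes $\mathcal H_m$ are compact, convex, symmetric, and increasing in $m$. The losses are positive, convex, nonincreasing in $m$, at most $\exp$, and equal to $\exp$ on $(-\infty,L]$. They also satisfy $0\le\ell_m'\le\ell_m$.

The population version of $\hat\Psi_m(\theta+s)$, multiplied by $Z$, is
$$
\Psi_m(s):=\min_{f,g\in\mathcal H_m}\mathbb E_Q\big[e^H\ell_m(x-H)\big],\qquad x=-sab+a(f^*-f)+b(g^*-g).
$$
We compare it with a reference problem that involves only a mask:
$$
\Phi_m(s,\zeta):=\min_{f,g\in\mathcal H_m}\mathbb E_Q\,\ell_m\big(-sab+a(f_\zeta-f)+b(g_\zeta-g)\big),\qquad\varphi_m(s):=\mathbb E_\zeta\Phi_m(s,\zeta).
$$
Here $\zeta$ is uniform. Both quantities are nonnegative and nonincreasing in $m$. Taking $f=g=0$ and using $\cosh z\le e^{z^2/2}$ and Jensen's inequality, we find for $|s|\le1$ that
$$
\varphi_m(s)\le e^{|s|+\beta^2},\qquad\mathbb E_\zeta\Phi_m(s,\zeta)^2\le e^{2+4\beta^2}. \tag{13}
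$$

### B.2 The reference problem.

On average over the signs, the reference problem prefers the true coupling, however poorly the fields are fitted.

**Lemma 7.** *For every $m$, $\varphi_m(\epsilon)=\varphi_m(-\epsilon)\ge\varphi_m(0)+10\eta$.*

**Proof:** Negating $a$, $f$ and all the signs $\zeta_{uk}$ turns $s$ into $-s$. So $\varphi_m$ is even.

Fix $\zeta$. Let $x$ and $x'$ be the arguments of $\ell_m$ at minimizers for $s=\epsilon$ and $s=-\epsilon$, and put $\Lambda=\frac12(\Phi_m(\epsilon,\zeta)+\Phi_m(-\epsilon,\zeta))$. The midpoint $\bar x=(x+x')/2$ is feasible for $s=0$, and is odd under $(a,b)\mapsto(-a,-b)$. The half difference has the form
$$
w:=(x'-x)/2=\epsilon ab+aw_1(y)+bw_2(y).
$$
Let $\mathcal G$ be the set of $y$ at which $x,x'\le L$ for all four values of $(a,b)$. Markov's inequality gives $\nu(\mathcal G^c)\le8\Lambda e^{-L}$. By convexity outside $\mathcal G$, and by $\cosh w-1\ge w^2/2$ on $\mathcal G$,
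$$
\Lambda-\Phi_m(0,\zeta)\ge\tfrac12\mathbb E_Q[1_{\mathcal G}e^{\bar x}w^2].
$$
The Cauchy–Schwarz inequality gives
$$
\epsilon^2\nu(\mathcal G)^2=\big(\mathbb E_Q[1_{\mathcal G}\,ab\,w]\big)^2\le\mathbb E_Q[1_{\mathcal G}e^{\bar x}w^2]\ \mathbb E_Q[1_{\mathcal G}e^{-\bar x}].
$$
Since $\bar x$ is odd, the last factor equals $\mathbb E_Q[1_{\mathcal G}e^{\bar x}]\le\Lambda$. Thus
$$
\Lambda-\Phi_m(0,\zeta)\ge\frac{\epsilon^2\nu(\mathcal G)^2}{2\Lambda}.
$$
By (13), $\Lambda\le6e^{\beta^2}$ for at least half of all $\zeta$. For these, $\nu(\mathcal G)\ge1/2$ by the choice of $L$. Averaging over $\zeta$ gives a gap of at least $\epsilon^2e^{-\beta^2}/96=10\eta$. ∎

### B.3 Comparison with the observed problem.

Define
$$
d(\xi,\zeta):=\sum_{i\in\{u,v\}}\sum_{k\ne u,v}\sigma_{ik}|\xi_{ik}-\zeta_{ik}|,\qquad\omega(\zeta):=1+K^{-1}\mathbb E_\nu e^{2|f_\zeta|+2|g_\zeta|}.
$$
Then $\mathbb E_\zeta\omega\le1+4e^{4\beta^2}/K\le2$. The next lemma says that moving by one level absorbs both the fixed part of the fields and a moderate change of signs.

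**Lemma 8.** *Suppose that $\mathcal R_{uv}$ holds and $d(\xi,\zeta)\le r-\gamma$. For $|s|\le1$ and $1\le m\le M$,*
$$
\Phi_{m+1}(s,\zeta)-\eta\,\omega(\zeta)\le\Psi_m(s)\le\Phi_{m-1}(s,\zeta)+\eta.
$$

**Proof:** The shifts $f^*-f_\zeta$ and $g^*-g_\zeta$ lie in $\mathcal B_r$. For the upper bound, add them to a minimizer of $\Phi_{m-1}(s,\zeta)$. For the lower bound, subtract them from a minimizer of $\Psi_m(s)$. In each case the function $x$ is the same in the two problems.

*Scheme A.* Here $e^H\ell_m(x-H)=e^x$, so the shift preserves the objective. To land in the next class we must clip the shifted functions. For real $F_1,F_2$, let
$$
N(f,g)=\tfrac14\sum_{a,b}\exp\{-sab+a(F_1-f)+b(F_2-g)\}.
$$
Writing $\bar f,\bar g$ for the clipped values, we claim that
$$
N(\bar f,\bar g)\le N(f,g)+e^{2-L}e^{2|F_1|+2|F_2|}. \tag{14}
$$
Suppose first that $|F_1|+|F_2|\le L-1$. For fixed $g$, the function $N$ has the form $c_1e^{F_1-f}+c_2e^{f-F_1}$ with $e^{-2}\le c_1/c_2\le e^2$. Its minimizer is within $1$ of $F_1$, hence in $[-L,L]$. So clipping $f$ does not increase $N$, and the same then holds for $g$.

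Suppose next that $|F_1|+|F_2|>L-1$. For every $(a,b)$,
$$
-a\bar f-b\bar g\le\max\{0,\,-af-bg\}.
$$
To see this, note that the left side is at most zero if $af>L$ or $bg>L$. Otherwise $a\bar f\ge af$ and $b\bar g\ge bg$. It follows that $N(\bar f,\bar g)\le N(f,g)+N(0,0)$. Since $N(0,0)\le e^{1+|F_1|+|F_2|}$, (14) holds in this case too.

Now $e^{2-L}=\eta/K$. Integrating (14) against $\nu$ with $(F_1,F_2)=(f^*,g^*)$, and using (12), gives the upper bound. Taking $(F_1,F_2)=(f_\zeta,g_\zeta)$ gives the lower bound.

*Scheme B.* The shifted functions already lie in the next class, but the loss changes. We claim that, for $D\ge L$ and all real $x,H$,
$$
e^H\ell^{(D)}(x-H)\le\ell^{(8D)}(x)+(\eta/K)\,e^{2H_+}, \tag{15}
$$
where $H_+=\max\{H,0\}$. If $x\le8D$, the left side is at most $e^x=\ell^{(8D)}(x)$. If $x>8D$, use that $\log\ell^{(D)}$ has slope in $[0,1]$. The left side is then at most
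$$
e^{H_+}\ell^{(D)}(x)\le(\eta/K)\,e^{2H_+}+(K/\eta)\,\ell^{(D)}(x)^2.
$$
The ratio $\ell^{(D)}(x)^2/\ell^{(8D)}(x)$ decreases for $x\ge8D$, so it is at most $(8e)^{2D}e^{-8D}\le e^{-D}\le\eta/K$. This proves (15).

Replacing $(x,H)$ by $(x-H,-H)$ in (15) and multiplying by $e^H$ gives
$$
\ell^{(D)}(x)\le e^H\ell^{(8D)}(x-H)+(\eta/K)\,e^{|H|}. \tag{16}
$$
Integrate (15) with $D=D_m$ and (16) with $D=D_{m+1}$ against $Q$, and use (12). ∎

### B.4 Proof of the error bound.

We use the bounded differences inequality (Boucheron et al., 2013, Theorem 6.2). It states that a function of independent variables, which changes by at most $c_j$ when the $j$th variable changes, exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_jc_j^2)$.

**Proof of Theorem 6:**

*The signs.* For $1\le m\le M$, consider the three sets
$$
\mathcal A_m^0=\{\zeta:\Phi_{m-1}(0,\zeta)\le\varphi_{m-1}(0)+\eta\},
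$$
$$
\mathcal A_m^\pm=\{\zeta:\Phi_{m+1}(\pm\epsilon,\zeta)-\eta\,\omega(\zeta)\ge\varphi_{m+1}(\epsilon)-3\eta\}.
$$
Each has probability at least $q:=\eta^2e^{-2-4\beta^2}$. For $\mathcal A_m^0$, Markov's inequality gives the larger bound $\eta/(e^{\beta^2}+\eta)$. For $\mathcal A_m^\pm$, the threshold is nonnegative by Lemma 7, and the mean of the left side exceeds it by at least $\eta$. Hence $\eta\le\mathbb E_\zeta[\Phi_{m+1}(\pm\epsilon,\zeta)1_{\mathcal A_m^\pm}]$, and the claim follows from (13) and the Cauchy–Schwarz inequality.

Let $\mathcal A$ be one of these sets. Changing the sign $\xi_{ik}$ changes $d(\xi,\mathcal A)$ by at most $2\sigma_{ik}$. So both tails of $d(\xi,\mathcal A)$ about its mean are bounded by $e^{-t^2/(4\beta^2)}$. This distance vanishes with probability at least $q$, so its mean is at most $2\beta\sqrt{\log(1/q)}$. Therefore, with probability at least $1-\alpha/2$, all $3M$ sets satisfy
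$$
d(\xi,\mathcal A)\le2\beta\sqrt{\log(1/q)}+2\beta\sqrt{\log(6M/\alpha)}\le r-\gamma.
$$
The last inequality holds when $C_0$ is large enough. Fix such a $\xi$ for which $\mathcal R_{uv}$ holds. Applying Lemma 8 at a nearest point of each set, and then Lemma 7, we get
$$
\Psi_m(0)\le\varphi_{m-1}(0)+2\eta,\qquad\Psi_m(\pm\epsilon)\ge\varphi_{m+1}(0)+7\eta.
$$

*The levels.* Call $m$ good if $\varphi_{m-1}(0)-\varphi_{m+1}(0)\le\eta$. These differences are nonnegative, and by (13) their sum over $1\le m\le M$ is at most $2e^{\beta^2}$. So more than half of the levels are good. For a good level,
$$
\Psi_m(\pm\epsilon)\ge\Psi_m(0)+4\eta. \tag{17}
$$

*The samples.* We use the standard rules for Rademacher averages (Shalev-Shwartz and Ben-David, 2014, Chapter 26). They add over sums of classes, are unchanged by convex hulls, and grow by at most the Lipschitz constant under coordinatewise Lipschitz maps. The Rademacher average of $\mathcal B_r$ is at most $r\sqrt{2\log(2p)/n}$. By induction, that of $\mathcal H_m$ is at most $mr\sqrt{2\log(2p)/n}$ in both schemes.

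For $t\in\{\theta,\theta\pm\epsilon\}$, the argument of the loss in (5) is at most $B$, where $B=\gamma+\beta+1+2L$ in Scheme A and $B=\gamma+\beta+1+2Mr$ in Scheme B. On $(-\infty,B]$, each loss with $m\ge1$ is bounded by $U:=\ell_1(B)$ and is $U$-Lipschitz. Symmetrization, contraction and bounded differences give, with probability at least $1-\alpha/2$,
$$
\big|\hat\Psi_m(\theta+s)-Z^{-1}\Psi_m(s)\big|\le CU\,\frac{Mr\sqrt{\log p}+\sqrt{\log(M/\alpha)}}{\sqrt n}
$$
for all $1\le m\le M$ and $s\in\{0,\pm\epsilon\}$. The right side is at most $\eta/K$ once
$$
n\ge C(KU/\eta)^2\big(M^2r^2\log p+\log(M/\alpha)\big). \tag{18}
$$
Since $Z\le K$, (17) then gives $\hat\Psi_m(\theta\pm\epsilon)\ge\hat\Psi_m(\theta)+2\eta/K$ for every good $m$.

The function $\hat\Psi_m$ is convex, being a partial minimum of a jointly convex function. So every minimizer over $|t|\le\gamma+\beta$ lies within $\epsilon$ of $\theta$, and so does every $(\eta/K)$-suboptimal point. This holds for more than half of the levels, and hence for the median.

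In Scheme A, $U=e^{\gamma+\beta+5}(K/\eta)^2$, and the condition in (a) implies (18). In Scheme B, $U\le(eB)^{D_1}$, where $D_1$ and an upper bound on $B/\sqrt{\log(2/\alpha)}$ depend only on $\gamma,\beta,\kappa,\epsilon$. So the condition in (b) implies (18).

Finally, Scheme B consists of $M$ convex problems, each over an interval and two $\ell_1$ balls. Their diameters and Lipschitz constants are polynomial in $n$ and $p$, by (18). Projected subgradient descent therefore solves them to accuracy $\eta/K$ in polynomial time. ∎

## Appendix C. Proof of lower bounds

Both constructions use many independent blocks. Each block has two hubs $u,v$ and a set of leaves. Variables left over are isolated, with $J_{ii}=2$ in the Gaussian case.

**Proof of Theorem 1:**

An estimator may ignore samples, so we may assume that $n\ge\log^2p$. Put
$$
N=\lfloor\sqrt p\rfloor,\qquad d=2\Big\lceil\frac{10n}{\log p}\Big\rceil,\qquad\rho=\frac1{4\sqrt d},\qquad w=2\Big\lfloor\frac{\sqrt{d\log p}}4\Big\rfloor.
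$$
For large $p$, we have $w\le d\le p^{1/8}-1$. Form $m=\lfloor p/(N+2)\rfloor$ blocks, each with $N$ leaves.

In each block choose a uniformly random set $I$ of $d$ leaves. Set $\sigma_{uk}=\sigma_{vk}=\rho$ for $k\in I$, and let all other mask entries be zero. Hiding weak edges at random positions is the device used by Ren et al. (2015). Let $W=\sum_{k\in I}\xi_{uk}\xi_{vk}$, a sum of $d$ independent signs. The only off-diagonal entry of $J$ that may be nonzero is $J_{uv}$. It is zero in a block of type 0, and has magnitude $\delta$ in a block of type 1, as follows.

*Gaussian blocks.* Take $J_{ii}=2$, $\delta=\rho^2w/2$, and $J_{uv}=-\delta$ in type 1. The marginal inverse covariance of the hubs has diagonal entries $2-1/32$ and off-diagonal entry $J_{uv}-\rho^2W/2$. Given the hubs, the leaves are independent with variance $1/2$. A leaf $k\in I$ has mean $-\rho(\xi_{uk}X_u+\xi_{vk}X_v)/2$, and the others have mean zero. For all signs, the smallest eigenvalue of $\Theta$ is at least $2-1/32-\sqrt2/4>1$, which gives property 1.

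*Binary blocks.* Take zero fields, and put $\chi=\frac12\log\cosh2\rho\in[\rho^2/2,\rho^2]$. Let $\delta=\chi w$, and $J_{uv}=\delta$ in type 1. Summing out the leaves gives the hubs the coupling $J_{uv}+\chi W$. Given the hubs, the leaves are independent. A leaf $k\in I$ has mean $\tanh(\rho(\xi_{uk}X_u+\xi_{vk}X_v))$, and the others have mean zero.

A leaf has $\kappa_k\le\cosh^2(2\rho)<2$. Given the hubs, the local field $F$ of a hub has mean at most $\delta+2d\rho^2\le3/16$ in magnitude. By Hoeffding's lemma, $\kappa_u\le\mathbb E\cosh2F\le e^{3/8+2d\rho^2}<2$. This gives property 1.

In both cases $\delta$ has order $\sqrt{\log p/d}$, which is the order of $\log p/\sqrt n$. Property 2 follows, and (1) holds with $\gamma=\beta=1$. In both cases, the hubs have the same law in a type 0 block with $W=w$ as in a type 1 block with $W=0$.

Next we show that the leaves reveal almost nothing more. Generate the $d$ pairs of signs first, and assign them to leaves by a uniformly random injection. Condition on the list of pairs and on the $n$ samples of the hubs; the injection remains uniform. By Markov's inequality, with probability at least $0.9$ the sum of $X_u^2+X_v^2$ over the sample is at most $20n$. On this event, compare the data of an attached leaf with the data of a leaf of mean zero. In both models the likelihood ratio has second moment at most $e^{20n\rho^2}\le p^{1/16}$.

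Let $I'$ be an independent copy of $I$. By the Cauchy–Schwarz inequality at each common leaf, the likelihood ratio for all the leaves, averaged over the injection, has second moment at most
$$
\mathbb E\,p^{|I\cap I'|/16}\le\sum_{j=0}^d\binom dj\Big(\frac{p^{1/16}d}N\Big)^j\le\exp\Big(\frac{p^{1/16}d^2}N\Big)=1+o(1).
$$
So, given the type and $W$, the data of the block are within total variation distance $0.1+o(1)$ of data with the same hub law and independent leaves of mean zero. Consequently, the laws for (type 0, $W=w$) and (type 1, $W=0$) are within distance $1/4$ for large $p$.

The entropy bound for binomial coefficients gives
$$
\mathbb P(W=0)\ge\mathbb P(W=w)\ge\frac{e^{-w^2/d}}{d+1}\ge p^{-3/8}.
$$
Hence the laws $P_0,P_1$ of the data of a block of each type satisfy $\int\min(dP_0,dP_1)\ge\frac34p^{-3/8}$.

Choose the $m$ types independently and uniformly. The blocks are independent, so the best probability of guessing all the types is at most
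$$
\big(1-\tfrac38p^{-3/8}\big)^m,
$$
which tends to zero because $m\ge\sqrt p/2$. An estimate with error below $\delta/2$ determines all the types, and so does the graph of $J$. By averaging, some fixed choice of the types and of the sets $I$ makes the estimator fail with probability at least $0.9$. ∎

**Proof of Theorem 4:**

Use $m=\lfloor p/(d+2)\rfloor$ blocks with $d=\lfloor\frac14\log_2p\rfloor$ leaves each. Within a block, let $e$ be the unit vector that equals $d^{-1/2}$ on each leaf and zero on the hubs, and let $e'=e_u+e_v$. The mask joins each hub to each leaf. Define two types of block:

- Type 0 has $J=2I$ and mask entries of magnitude $1/(4\sqrt d)$.
- Type 1 has $J=2I-\frac12ee^\top-\frac1{128}e'e'^\top$ and mask entries of magnitude $3/(16\sqrt d)$.

Both satisfy (1) with $\gamma=\beta=1$. For all signs, $\Theta_{ii}\le2$ and the smallest eigenvalue is at least $2-1/2-\sqrt2/4>1$. The entry $\Theta_{uv}$ differs by $1/128$ between the types.

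Let $\Theta^0$ and $\Theta^1$ be the two matrices when all $2d$ signs are positive, and put $z=\Theta^0e=2e+\frac14e'$. Then $\Theta^1=\Theta^0-\frac18zz^\top$. Since $e^\top\Theta^0e=2$, the Sherman–Morrison formula gives
$$
(\Theta^1)^{-1}=(\Theta^0)^{-1}+\tfrac16ee^\top.
$$
The two covariances thus differ entrywise by at most $1/(6d)$, which is below $1/\log p$ for large $p$.

Choose the types independently and uniformly. Let $S$ equal $(\Theta^0)^{-1}$ on every block whose signs are all positive, and let it equal $\Sigma$ elsewhere. Then $S$ carries no information about the types of those blocks. Each block has all signs positive with probability $4^{-d}\ge p^{-1/2}$. So the probability of guessing all the types is at most $(1-\frac12p^{-1/2})^m$, which tends to zero. An estimate with error below $1/256$ determines all the types. Averaging over the types completes the proof. ∎
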